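# Classifying Ergodic Markov Chains under Stochastic Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic-factorization trick replaces a transition matrix $DK$ with $KD$. It underlies several reinforcement-learning algorithms, and it can be applied repeatedly. We determine exactly which ergodic Markov chains can be reached from one another in this way. The nonsingular part of the Jordan form is preserved, and each length at which the chain has no closed walk contributes a further invariant, a Kähler differential. We prove that together these invariants are complete. For chains with algebraic entries, such as those built from counts, the Jordan form alone decides, whatever the pattern of zeros. For real entries it does not: we exhibit similar three-state chains $P_x$ such that $P_y$ can be reached from $P_x$ if and only if $x-y$ is algebraic. The theorem holds for all primitive matrices over any subfield of the reals, and so solves Williams's classification problem for these matrices.

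## 1 Introduction

The stochastic-factorization trick is a simple way of exchanging one Markov model for another. One writes a transition matrix as a product $DK$ of stochastic matrices and works with $KD$ instead. Barreto and Fragoso (2011) used it to compute stationary distributions, and Barreto, Precup, and Pineau (2011) to compress kernel-based models. Barreto (2014) observed that an ensemble of trees provides an exact factorization, and derived from it an on-line version of fitted Q-iteration. For a single chain the exchange loses nothing, since the identity

$$(I-\gamma DK)^{-1}=I+\gamma D(I-\gamma KD)^{-1}K$$

recovers the value function for every reward and discount factor.

Since $KD$ is again a transition matrix, the trick can be repeated, and a step that enlarges the model may prepare one that shrinks it. The works above exploit properties that survive these steps, but they do not determine how far the steps can lead. Which chains can be reached from a given one?

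This paper answers the question for all ergodic chains. The answer resembles the classification of polyhedra up to cutting and reassembling (Jessen 1968). The Jordan form plays the part of volume, and an arithmetic quantity plays the part of the Dehn invariant. That both are preserved follows from a short computation. Most of the paper is devoted to showing that there is no other obstruction.

## 2 Stochastic Factorization

Throughout, $\mathbb F$ is a subfield of $\mathbb R$ and matrices have entries in $\mathbb F$. A nonnegative square matrix is *primitive* if one of its powers is positive. An *ergodic chain* is a primitive stochastic matrix.

A *swap* takes $P=DK$ to $Q=KD$, where $D$ and $K$ are nonnegative and possibly rectangular. We write $P\sim Q$ if a finite sequence of swaps leads from $P$ to $Q$. The next standard observation shows that we need not ask the factors to be stochastic. A *cyclic component* is a strongly connected component that contains a cycle.

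**Lemma 1** *If $P$ is primitive and $P\sim Q$, then $Q$ has exactly one cyclic component. If both are ergodic chains, they are connected by swaps with stochastic factors.*

*Proof.* The cyclic components of $DK$ and of $KD$ both correspond to those of the bipartite graph of $D$ and $K$. This proves the first claim, and lets us restrict each swap to its unique cyclic component. In the stochastic case, the restricted matrices $DK$ and $KD$ are irreducible with spectral radius 1. They have positive fixed vectors $h$ and $h'$ over $\mathbb F$, and $Dh'=\lambda h$, $Kh=h'/\lambda$ for some $\lambda>0$. Thus $\lambda^{-1}\mathrm{diag}(h)^{-1}D\,\mathrm{diag}(h')$ and $\lambda\,\mathrm{diag}(h')^{-1}K\,\mathrm{diag}(h)$ are stochastic. At the two ends of the sequence we use the all-ones vector. ∎

The relation $\sim$ is Williams's (1973) *strong shift equivalence* over $\mathbb F_+$. Over the nonnegative integers it classifies shifts of finite type, and Williams asked whether it is determined by linear-algebraic data. Kim and Roush (1999) found primitive integer counterexamples. Wagoner (2000) gave an obstruction for matrices with vanishing traces that takes values in the group $K_2$ of the dual numbers. Our invariant is a concrete version of his idea over fields. A recent preprint shows that the relation is decidable for primitive integer matrices (arXiv:2612.45226). We do not use that result.

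Over fields, the known results concern positive matrices or, more generally, positive trace. Path methods connect positive matrices whose only nonzero eigenvalue is the same Perron root. They also connect the ends of any path of positive real matrices along which the nonsingular Jordan form is constant (Boyle, Kim, and Roush 2013). Boyle (2008, Conjecture 5.1) conjectured that this Jordan form classifies positive rational matrices; see also the survey of Boyle and Schmieding (2024). Here we make no assumption on zeros or traces.

## 3 The Invariants

Let $\Omega$ be the space of *Kähler differentials* of $\mathbb F$. This is the $\mathbb F$-vector space generated by symbols $da$, $a\in\mathbb F$, subject to $d(a+b)=da+db$ and $d(ab)=a\,db+b\,da$. Recall that $da=0$ exactly when $a$ is algebraic, and that algebraically independent numbers have linearly independent differentials. We put $d\log b=db/b$ and apply $d$ to matrices entrywise.

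A *frame* for $P$ is an invertible matrix $G$ such that $G^{-1}PG=C\oplus J$, with $C$ invertible and $J$ a nilpotent Jordan matrix. We call $C$ the *core*. Define

$$\delta_k(P,G)=\mathrm{tr}\,(P^k\,dG\,G^{-1})\in\Omega,\qquad \mathcal Z(P)=\{k\ge1:\mathrm{tr}\,P^k=0\}.$$

For primitive $P$, the set $\mathcal Z(P)$ is finite. It consists of the lengths at which there is no closed walk. We can now state our main result.

**Theorem 1** *Let $P$ and $Q$ be primitive matrices over $\mathbb F$. Then $P\sim Q$ if and only if they have frames $G$ and $G'$ with the same core such that*

$$\delta_k(P,G)=\delta_k(Q,G')\quad\text{for all }k\in\mathcal Z(P).\tag{1}$$

The dependence on the frame is easy to describe. Replacing $G$ with $G(T\oplus I)$ adds $\mathrm{tr}(C^k\,dT\,T^{-1})$ to $\delta_k$. A change $T$ of Jordan basis in the nilpotent part adds nothing, because $dT\,T^{-1}$ then commutes with $J$. We may therefore fix one core $C$ in each similarity class. The remaining invariant is the vector $(\delta_k)_{k\in\mathcal Z(P)}$ modulo the group

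$$\big\{\big(\mathrm{tr}(C^k\,dT\,T^{-1})\big)_{k\in\mathcal Z(P)}:\ T\text{ invertible},\ TC=CT\big\}.\tag{2}$$

The necessity of (1) follows by applying the next result to each swap in turn.

**Proposition 1** *Let $P=DK$ and $Q=KD$ with $D,K\ge0$. For every frame $G$ of $P$ there is a frame $G'$ of $Q$, with the same core, that satisfies (1).*

*Proof.* The maps $D$ and $K$ respect the decompositions into invertible and nilpotent parts, and are bijective on the invertible parts. So we can choose $G'$ with $G^{-1}DG'=I\oplus D_1$ and $G'^{-1}KG=C\oplus K_1$, where $D_1K_1=J$ and $K_1D_1=J'$ are Jordan matrices. The product rule gives

$$\mathrm{tr}(dD\,KP^{k-1})=\delta_k(P,G)-\delta_k(Q,G')+\mathrm{tr}(dD_1\,K_1J^{k-1}).\tag{3}$$

The matrix $X=\left(\begin{smallmatrix}0&D_1\\K_1&0\end{smallmatrix}\right)$ is nilpotent and $X^2$ is rational, so $dX$ anticommutes with $X$. After applying any linear functional $\Omega\to\mathbb F$, the block diagonal matrix $dX\,X^{2k-1}$ is therefore nilpotent. Its first block is $dD_1\,K_1J^{k-1}$, so the last term of (3) vanishes.

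If $k\in\mathcal Z(P)$, then $\sum_{i,j}D_{ij}(KP^{k-1})_{ji}=0$. By nonnegativity, each term has a zero factor. Hence the left side of (3) vanishes too. ∎

## 4 Polynomial Presentations

To prove sufficiency we use matrices over $\mathbb F[t]$. Inequalities between them are meant coefficient by coefficient. The symbol $\equiv$ denotes congruence modulo $t^N$, for an integer $N$ to be chosen later. All small constants are taken rational.

### Moves

A *presentation* is a polynomial matrix $M=I-A$ with $A\ge0$ and $A(0)$ nilpotent. It is *strict* if $A(0)=0$. We read a term $ct^k$ of $A_{ij}$ as an edge of length $k$ from $i$ to $j$. For strict $M$, subdividing each such edge into $k$ edges with weights $c,1,\dots,1$ gives a nonnegative matrix $M^\sharp$. In particular, $(I-tP)^\sharp=P$.

A *shear* is a polynomial matrix $I+Y$ such that the nonzero entries of $Y$ have their row indices in some set and their column indices outside it. These entries may have any sign. A *move* multiplies a matrix by a shear on the left or on the right. A move on a presentation is *basic* if the shear is an elementary matrix $I+pE_{ij}$, $i\ne j$, with $0\le p\le A_{ij}$. Its result is again a presentation.

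Let $\approx$ be the equivalence relation generated by basic moves, by padding $M\mapsto M\oplus1$, and by conjugation of strict presentations with permutation or positive diagonal matrices. We use the following theorem of Boyle and Wagoner (2004; see also Boyle 2002, Section 7), in which each conjugation accounts for a single swap:

$$\text{if }M\text{ and }M'\text{ are strict and }M\approx M',\text{ then }M^\sharp\sim M'^\sharp.\tag{4}$$

The relation $\approx$ preserves determinants, and $-\log\det M=\sum_j\mathrm{tr}(A^j)/j$. So a presentation $M\approx I-tP$ has a closed walk of length $k\ge 1$ exactly when $k\notin\mathcal Z(P)$.

Write $[X]_{\le\ell}$ and $[X]_{>\ell}$ for the parts of a power series in the indicated degrees. If $X$ is a polynomial of degree at most $\ell$, then

$$Y=[(I-B)^{-1}X]_{\le\ell}\quad\text{implies}\quad X-(I-B)Y=[BY]_{>\ell}.\tag{5}$$

The right side involves only coefficients of $Y$ of degree above $\ell-\deg B$. It is thus nonnegative for large $\ell$ if $B\ge0$ and the coefficients of $(I-B)^{-1}X$ are eventually nonnegative. The same holds with the order of the factors reversed.

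**Lemma 2** *A move that takes a presentation to a presentation is a composition of basic moves and their inverses.*

*Proof.* By symmetry, consider a left move. It adds $y$ times the second block row of $\left(\begin{smallmatrix}I-a&-b\\-c&I-B\end{smallmatrix}\right)$ to the first, and so replaces $b$ with $b'=b-y(I-B)$. Fix $\ell\ge\deg y$. Basic moves replace $b$ with $[b]_{>\ell}+[b]_{\le\ell}B$. Since $B(0)$ is nilpotent, finitely many rounds clear all terms of degree at most $\ell$ from this block. The total multiplier is $[b(I-B)^{-1}]_{\le\ell}$. Starting from $b'$, the total multiplier is smaller by exactly $y$. The two procedures therefore end at the same matrix. ∎

### Lifts

We will have to pass through matrices in which some coefficients have the wrong sign. The following construction repairs them. It is close in spirit to the products used by Kim, Ormes, and Roush (2000) to realize spectra. Let $L(Y)=\left(\begin{smallmatrix}I&0\\Y&I\end{smallmatrix}\right)$, and define the *lift*

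$$M[B,Z]=L(B-I)\begin{pmatrix}0&-I\\M&0\end{pmatrix}L(Z-I)=\begin{pmatrix}I-Z&-I\\M-(I-B)(I-Z)&I-B\end{pmatrix}.$$

**Lemma 3**

*(a) If $M'$ is obtained from $M$ by a move, then $M'[B,Z]$ is obtained from $M[B,Z]$ by a move.*

*(b) If $M=I-A$ and $M[B,Z]$ are presentations and $0\le B\le A$, then $M[B,Z]\approx M$.*

*(c) If $M=I-A$ is a strict presentation and $0\le B\le A$, there is a strict $M_1\approx M$ with $M_1\equiv\big((I-B)^{-1}M\big)\oplus(I-B)$.*

*Proof.* (a) Left and right multiplication by a shear $E$ become, respectively, left and right multiplication by the shears

$$\begin{pmatrix}I&0\\(E-I)(I-B)&E\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}E&0\\(I-Z)(E-I)&I\end{pmatrix}.$$

(b) Consecutive members of the list $M[B,Z]$, $M[B,0]$, $M[0,0]$, $\left(\begin{smallmatrix}M&0\\-A&I\end{smallmatrix}\right)$, $M\oplus I$ differ by a move. All are presentations, so Lemma 2 applies.

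(c) Take $Z=[(I-B)^{-1}(A-B)]_{\le\ell}$ with $\ell\ge N$ large. By (5), $M[B,Z]$ is a presentation whose lower left block is $\equiv0$. Clear its upper right block in degrees below $N$, as in the proof of Lemma 2. ∎

We refer to (c) as *splitting off* $B$. The next lemma says that small errors of sign are harmless wherever there is a walk to absorb them.

**Lemma 4** *Let $I-A_*$ be a presentation and $\Sigma=\sum_{j=1}^h(A_*/4)^j$. Let $M_0,\dots,M_r$ be polynomial matrices with constant term $I-A_*(0)$, each obtained from the previous one by a move. Suppose that $M_i\le I-A_*+\Sigma$ for all $i$ and that $M_0,M_r\le I-A_*$. Then $M_0\approx M_r$.*

*Proof.* Put $B=A_*/2$. Then

$$(I-B)(I-\Sigma)=I-A_*+\Sigma+2(A_*/4)^{h+1}\ge M_i,$$

so $M_i[B,\Sigma]\le I$. Order the vertices so that $A_*(0)$ is strictly upper triangular. Each edge of length zero in the lift either increases the vertex index or goes from the first copy of a vertex to the second. Hence all the lifts are presentations. They are equivalent by Lemmas 2 and 3(a), and Lemma 3(b) applies at the two ends. ∎

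We also need an identity due to Suslin (1977).

**Lemma 5** *Let $u,v,w$ be polynomial column vectors of size $n\ge3$ with $v^\top u=0$ and $w^\top u=1$, and let $\alpha\in\mathbb F[t]$. Then $I+\alpha^2uv^\top$ is a product of $5\binom n2$ shears $I+\alpha X$. The entries of each $X$ are fixed integer polynomials in $\alpha$ and the entries of $u,v,w$.*

*Proof.* We have $v=\sum_{i<j}z_{ij}$, where $z_{ij}=(v_iw_j-v_jw_i)(u_je_i-u_ie_j)$ is orthogonal to $u$. So the matrix is the product of the $I+\alpha^2uz_{ij}^\top$. Fix $z=z_{ij}$, choose $s\notin\{i,j\}$, and put $u'=u-u_se_s$. Then

$$I+\alpha^2uz^\top=(I+\alpha^2u'z^\top)(I+\alpha^2u_se_sz^\top).$$

The second factor is a shear. The first is the commutator of the shears $I+\alpha u'e_s^\top$ and $I+\alpha e_sz^\top$. ∎

### Defects

To follow the invariant through a sequence of moves we use a cocycle familiar from loop groups (Polyakov and Wiegmann 1983). For $X,Y\in GL_n(\mathbb F[[t]])$, let $d$ act on coefficients, let $\dot Y=t\,\partial Y/\partial t$, and put

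$$\sigma(X,Y)=\mathrm{tr}\,(X^{-1}dX\;\dot YY^{-1})\in t\,\Omega[[t]].$$

The product rule gives $\sigma(X,Y)+\sigma(XY,Z)=\sigma(Y,Z)+\sigma(X,YZ)$. So the pairs $(X,\omega)$ form a group under

$$(X,\omega)(Y,\omega')=(XY,\ \omega+\omega'+\sigma(X,Y)).$$

The construction is compatible with padding and with reduction modulo $t^N$. Three rules follow directly from the definition:

- **(R1)** $\sigma(X,Y)=0$ if $X$ has rational coefficients or $Y$ is constant.
- **(R2)** If $X$ and $Y$ are block triangular of the same shape, then $\sigma(X,Y)=\sum_i\sigma(X_{ii},Y_{ii})$.
- **(R3)** $\sigma(L(Y),X)=0$ if the first block row of $X$ is constant.

Write $\langle X\rangle=(X,0)$. Let $\mathcal E$ be the subgroup generated by the $\langle X\rangle$ with $X$ constant or elementary over $\mathbb F[t]$. By (R2), it contains $\langle X\rangle$ for every unitriangular polynomial matrix $X$, and for every shear. We say that a pair $(M,M')$ has *defect* $\omega=\sum_k\omega_kt^k$ if

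$$\tilde U\langle M\rangle\tilde V=(M',\omega)\quad\text{for some }\tilde U,\tilde V\in\mathcal E.\tag{6}$$

The next lemma uses the Steinberg group $St$ and the group $K_2$ (Milnor 1971), together with two published theorems.

- **Bloch (1975).** The rule $ct^k\,d\log b\mapsto\{\exp(ct^k),b\}$ defines an isomorphism from $\bigoplus_{k=1}^{N-1}t^k\Omega$ onto the kernel of $K_2(\mathbb F[t]/t^N)\to K_2(\mathbb F)$.
- **Bass, Milnor, and Serre (1967).** Let $n\ge3$. Suppose that a matrix in $SL_n(\mathbb F[t])$ becomes, after padding, a product of conjugates of elementary matrices that are $\equiv I$. Then it is such a product without padding.

**Lemma 6** *Let $N=4m$ and $n\ge3$. If $(X,\omega)\in\mathcal E$ with $X\equiv I$ and $\omega\equiv0$, then $X$ is a product of elementary matrices of the form $I+t^{2m}pE_{ij}$.*

*Proof.* By (R1) and (R2), $(X,\omega)$ is a word in the $\langle I+pE_{ij}\rangle$ times some $\langle\mathrm{diag}(b,1,\dots,1)\rangle$, and $b=\det X=1$. The word defines an element $x\in St(\mathbb F[t])$ whose reduction $\bar x$ lies in $K_2(\mathbb F[t]/t^N)$.

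The matrices in any one Steinberg relation are unitriangular for a common ordering. By (R2), the assignment $x_{ij}(p)\mapsto\langle I+pE_{ij}\rangle$ therefore defines a homomorphism $\psi$ on $St(\mathbb F[t]/t^N)$. It is trivial on $\bar x$ by hypothesis, and on $K_2(\mathbb F)$ by (R1).

The symbol $\{u,b\}$ is the commutator of preimages of $X_1=\mathrm{diag}(u,u^{-1},1)$ and $X_2=\mathrm{diag}(b,1,b^{-1})$. Its image under $\psi$ is $(I,\sigma(X_1,X_2)-\sigma(X_2,X_1))$. In particular,

$$\psi\{\exp(ct^k),b\}=(I,\,-kct^k\,d\log b).$$

By Bloch's theorem, $\psi$ is injective on the kernel of $K_2(\mathbb F[t]/t^N)\to K_2(\mathbb F)$. Hence $\bar x=x(0)\in K_2(\mathbb F)$.

It follows that $x\,x(0)^{-1}$ lies in the kernel of $St(\mathbb F[t])\to St(\mathbb F[t]/t^N)$, which is normally generated by the $x_{ij}(t^Np)$. Its matrix is $X$. By the theorem of Bass, Milnor, and Serre, $X$ is a product of $n\times n$ matrices $\Lambda(I+t^NpE_{ij})\Lambda^{-1}$. Apply Lemma 5 to each, with $\alpha=t^{2m}$, $u=\Lambda e_i$, $v^\top=pe_j^\top\Lambda^{-1}$, and $w^\top=e_i^\top\Lambda^{-1}$. ∎

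## 5 Theoretical Analysis

We now prove that (1) is sufficient. The argument goes through strict presentations $M=I-A$ and $M'=I-A'$, of a common size $n\ge2$, that satisfy the following assumptions for some $m\ge1$ and $N=4m$:

(i) $M\equiv M'$. We denote by $\bar A$ the common part of $A$ and $A'$ in degrees below $N$.

(ii) The graph of $\bar A$ has a walk of every length $k\ge m$ from any vertex to any vertex.

(iii) The pair $(M,M')$ has a defect $\omega\equiv0$.

**Proposition 2** *If primitive $P$ and $Q$ have frames with the same core that satisfy (1), then there are $M\approx I-tP$ and $M'\approx I-tQ$ for which Assumptions (i)–(iii) hold.*

**Proposition 3** *If Assumptions (i)–(iii) hold, then $M\approx M'$.*

Together with (4), these two propositions complete the proof of Theorem 1.

### Proof of Proposition 2

Choose $m_0\ge1$ such that $P^k$ and $Q^k$ are positive for all $k\ge m_0$, and set $m=5m_0$. We start from $M=I-tP$ and $M'=I-tQ$, padding whenever needed to keep the sizes equal.

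**Step 1: the initial defect.** From the definition of $\sigma$,

$$\langle G\rangle\langle I-t(C\oplus J)\rangle\langle G\rangle^{-1}=\Big(I-tP,\ -\sum_k\delta_k(P,G)t^k\Big),$$

and similarly for $Q$. The unitriangular block $I-tJ$ can be absorbed into $\mathcal E$. So the pair has the defect with $\omega_k=\delta_k(P,G)-\delta_k(Q,G')$, which vanishes for $k\in\mathcal Z(P)$.

A basic move with $E=I+pE_{ij}$ changes the defect, up to sign, by

$$\sigma(E,M)=-dp\,(\dot AM^{-1})_{ji}\quad\text{or}\quad\sigma(M,E)=-\dot p\,(M^{-1}dA)_{ji}.$$

A nonzero term of degree $k$ in either series requires a closed walk of length $k$. Padding and permutations do not change the defect. Hence these operations, and their inverses, keep $\omega_k=0$ for $k\in\mathcal Z(P)$.

**Step 2: matching low degrees.** Splitting $tP/2$ off $M$ leaves a block congruent to $I-\sum_{k\ge1}(tP/2)^k$. From its first diagonal entry we split off $g_0=\varepsilon(t^{m_0}+\dots+t^{2m_0})$. We do the same for $Q$, with the same small $\varepsilon$.

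Suppose inductively that

$$M\equiv\Delta\oplus(I-B),\qquad M'\equiv\Delta\oplus(I-B'),$$

where $\Delta$ is diagonal with first entry $1-g_0$, and $B,B'$ are divisible by $t^k$ for some $k<N$. Since $\det M=\det M'$, the coefficients of $t^k$ in $B$ and $B'$ have the same trace $s$. If $s>0$, their diagonal entries $a_i$ and $a'_j$ can be cut into the same pieces $a_ia'_j/s$. We split off the corresponding monomials one at a time and adjoin the resulting entries to $\Delta$. We then remove the off-diagonal terms of degree $k$ by basic moves. The terms that these operations add to $B$ and $B'$ have degree above $k$.

After stage $N-1$, both $M$ and $M'$ are congruent to one diagonal matrix. By Step 1, we still have $\omega_k=0$ for $k\in\mathcal Z(P)$.

**Step 3: removing the defect.** From now on, congruent moves applied to both $M$ and $M'$ preserve (i) and leave $\omega$ unchanged modulo $t^N$, since their contributions cancel. This covers the use of Lemma 3(b) or 3(c) on both matrices with congruent data.

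Let $k<N$ be the least degree with $\omega_k\ne0$. Then $k\notin\mathcal Z(P)$, so some diagonal entry $1-g$, taken modulo $t^N$, supports a closed walk of length $k$. Splitting off $g/2$ replaces it with the entries $1-g/2$ and $1-\sum_{j\ge1}(g/2)^j$. The last sum has a positive coefficient $s$ in degree $k$.

The forms $d\log b$ with $b>0$ span $\Omega$, and $c\,d\log b=(c/q)\,d\log b^q$ for each integer $q\ne0$. We can thus write

$$\omega_k=k\sum_ic_i\,d\log b_i\quad\text{with }b_i,c_i>0\text{ and }\sum_ic_i\le s.$$

Split off the monomials $c_it^k$ in both matrices. Then conjugate $M'$ alone by the diagonal matrix $T$ that has $b_i$ at the vertex carrying $1-c_it^k$ and ones elsewhere. This preserves (i) and adds

$$\sigma(T,M')\equiv-\sum_i\frac{kc_it^k}{1-c_it^k}\,d\log b_i$$

to the defect. The term $\omega_k$ is cancelled. Below degree $N$, only multiples of $k$ are affected, and these are not in $\mathcal Z(P)$. Repeating the process gives (iii). There is still a vertex with loops of all lengths from $m_0$ to $2m_0$.

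**Step 4: connecting the vertices.** Adding the second block row of $M[A/2,0]$ to the first shows that

$$M\approx I-\tfrac12\begin{pmatrix}A&A\\A&A\end{pmatrix}.$$

We double $M$ and $M'$ in this way. Call one copy of the vertex with the loops the *hub*, and the other its *twin*. With the hub first, write

$$M=\begin{pmatrix}1-g&-b\\-c&I-B\end{pmatrix},\qquad\Gamma=(I-B)^{-1},\qquad\varphi=g+b\,\Gamma c.$$

By (4) and Lemma 1, $M$ has one cyclic component. So does $B$, because walks can use the twin in place of the hub. This component contains the twin and is aperiodic.

By the Perron–Frobenius theorem, there is $\rho>0$ with the following property. If a walk from $i$ to $j$ meets the component, the coefficients of $\Gamma_{ij}$ are asymptotic to a positive multiple of $\rho^k$. Otherwise $\Gamma_{ij}$ is a polynomial. Moreover, the coefficients of $\varphi$ are positive in all degrees $k\ge m_0$, and are at least a constant times $\rho^k$ there.

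Let $c_0=\varepsilon t^{m_0}\mathbf 1$, where $\mathbf 1$ is the all-ones column. Since the twin has an edge to the hub, for small $\varepsilon$ the coefficients of $\Gamma(c-c_0)$ are eventually nonnegative. Also $\varphi-b\,\Gamma c_0\ge0$. Put $y=[\Gamma(c-c_0)]_{\le\ell}$ with $\ell\ge N$ large. A column move replaces $c$ with $c-(I-B)y$ and $g$ with $g+by$.

By (5), the new $c$ is nonnegative and $\equiv c_0$. The new $g$ agrees with $\varphi-b\,\Gamma c_0$ up to degree $\ell$ and with $by$ above it, so it is also nonnegative. The move leaves $b$, $B$, and $\varphi$ unchanged. The symmetric row move then makes $b\equiv\varepsilon't^{m_0}\mathbf 1^\top$ for a small $\varepsilon'>0$.

Both moves are equivalences by Lemma 2. Using the same $\varepsilon$ and $\varepsilon'$ for $M$ and $M'$ makes the moves congruent, so (i) and (iii) persist. Every other vertex now has edges of length $m_0$ to and from the hub, and the twin has closed walks of every length at least $m_0$. This gives (ii). ∎

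### Proof of Proposition 3

We construct a path of presentations along which weight is gradually transferred from $M$ to $M'$. We then follow the path by small moves and use Lemma 4 to absorb their errors of sign. Arguing along paths goes back to Kim and Roush (see Boyle, Kim, and Roush 2013). Here the path must be built, and it does not consist of positive matrices.

**Step 1: a nonnegative link.** Let $U$ and $V$ be the matrices of $\tilde U$ and $\tilde V$ in (6), so that $M^{-1}=VM'^{-1}U$. By (ii), $M^\sharp$ and $M'^\sharp$ are primitive. They have the same spectral radius $\rho$, since $\det M=\det M'$. The coefficients of $t^k$ in $M^{-1}$ and $M'^{-1}$, divided by $\rho^k$, tend to matrices $\xi\zeta^\top$ and $\xi'\zeta'^\top$, where all four vectors are positive. Hence

$$\xi\zeta^\top=V(1/\rho)\,\xi'\zeta'^\top\,U(1/\rho).$$

By (R1), we may replace $(U,V)$ with $(\lambda U,V/\lambda)$ for any rational $\lambda\ne0$. Choosing the sign of $\lambda$, we make the normalized coefficients of both $VM'^{-1}$ and $M'^{-1}U$ tend to positive limits. Define

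$$Y_S=[M'^{-1}(U-\varepsilon_1I)]_{\le\ell_1},\qquad S=U-M'Y_S,$$

$$Y_R=[(V-\varepsilon_2I)M'^{-1}]_{\le\ell_2},\qquad R=V-Y_RM',$$

$$H=M^{-1}-RM'^{-1}S=VY_S+Y_RS.$$

We choose, in this order, $\varepsilon_1>0$ small, $\ell_1\ge N$ large, $\varepsilon_2>0$ small, and $\ell_2\ge N$ large. By (5), $S$ and $R$ are nonnegative, with $S\equiv\varepsilon_1I$ and $R\equiv\varepsilon_2I$.

The polynomial $H$ is also nonnegative. Up to degree $\ell_2$ it agrees with $M^{-1}-\varepsilon_2M'^{-1}S$. This series equals $(1-\varepsilon_1\varepsilon_2)M^{-1}$ below degree $N$. In degrees $k\ge N$, its first term is at least a constant times $\rho^k$ and its second is $O(\varepsilon_2\rho^k)$. Above degree $\ell_2$, $H$ agrees with $Y_RS$, where only the last, positive coefficients of $Y_R$ occur.

Rescaling with $\lambda=\varepsilon_2$ multiplies $S$ and $Y_S$ by $\lambda$, divides $R$ and $Y_R$ by $\lambda$, and leaves $H$ unchanged. With $\varepsilon=\varepsilon_1\varepsilon_2<1$ we obtain

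$$R,S,H\ge0,\qquad R\equiv I,\qquad S\equiv\varepsilon I,\qquad H\equiv(1-\varepsilon)M^{-1}.\tag{7}$$

**Step 2: the path.** Put

$$W=\begin{pmatrix}H&-R\\S&M'\end{pmatrix},\qquad F=-M'^{-1}SM=Y_SM-V^{-1}.$$

Then $F$ is a polynomial, $F\equiv-\varepsilon I$, and $W\binom MF=\binom I0$. For $\tau\in[0,1]\cap\mathbb Q$, write $X^{(\tau)}(t)=X(\tau t)$ and $X_\tau=A-A^{(\tau)}$. Note that $X_\tau\ge(1-\tau)A$. Since $M=M^{(\tau)}-X_\tau$,

$$\mathcal M_\tau:=W^{(\tau)}\begin{pmatrix}M&0\\F^{(\tau)}&I\end{pmatrix}=\begin{pmatrix}I-H^{(\tau)}X_\tau&-R^{(\tau)}\\-S^{(\tau)}X_\tau&M'^{(\tau)}\end{pmatrix}.\tag{8}$$

By (7), each $\mathcal M_\tau$ is a presentation, and $\mathcal M_0=M[0,(1-\varepsilon)A]\approx M$.

**Step 3: using the defect.** Let $\Theta=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$ and $\Phi=L(M')\,W\,L(H)\,\Theta^{-1}$. We show that Lemma 6 applies to $\Phi$.

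Let $T_0=\left(\begin{smallmatrix}M&0\\F&I\end{smallmatrix}\right)$. By (R2), block triangular elements of the extension multiply through their diagonal blocks. So (6) gives

$$\begin{pmatrix}\tilde U&0\\-Y_S&I\end{pmatrix}\langle T_0\rangle\,(\tilde V\oplus I)=\left(\begin{pmatrix}M'&0\\-I&I\end{pmatrix},\ \omega\right).$$

Multiply on the left by $\langle L(-M')\rangle\langle\Theta\rangle$. By (R1) and (R3), the matrix becomes $\left(\begin{smallmatrix}I&-I\\0&M'\end{smallmatrix}\right)$ and $\omega$ is unchanged. Next multiply on the left by $\left(\begin{smallmatrix}\tilde V&Y_R\\0&I\end{smallmatrix}\right)$ and on the right by $\tilde V^{-1}\oplus I$. By (R2), the result is $(\mathcal M_1,\omega)$. The right multipliers cancel, so $\tilde W\langle T_0\rangle=(\mathcal M_1,\omega)$ for some $\tilde W\in\mathcal E$. By (8), the matrix of $\tilde W$ is $W$.

Now let $T_1=\Theta L(-H)T_0$. By (7), $T_1\equiv\left(\begin{smallmatrix}I&-I\\M&0\end{smallmatrix}\right)\equiv L(M')\mathcal M_1$. The element $\tilde\Phi=\langle L(M')\rangle\tilde W\langle L(H)\rangle\langle\Theta^{-1}\rangle$ of $\mathcal E$ satisfies

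$$\tilde\Phi\langle T_1\rangle=\langle L(M')\rangle(\mathcal M_1,\omega)\equiv\langle T_1\rangle,$$

where the last step uses (iii) and (R3) modulo $t^N$. Thus $\tilde\Phi\equiv(I,0)$. By Lemma 6, $\Phi=E_1\cdots E_r$, with each $E_l$ of the form $I+t^{2m}pE_{ij}$. Substituting in (8), we get, for any polynomial matrix $y$,

$$L(-y)\mathcal M_\tau=L(-y-M'^{(\tau)})\;E_1^{(\tau)}\cdots E_r^{(\tau)}\begin{pmatrix}0&-I\\M&0\end{pmatrix}L(F^{(\tau)}-H^{(\tau)}M).\tag{9}$$

**Step 4: small moves.** Call $(i,j,k)$ a *walk position* if $k\ge1$ and $\bar A$ has a walk of length $k$ from $i$ to $j$. Let $\mathfrak a$ be the set of $n\times n$ polynomial matrices supported on walk positions. It is closed under sums and products, and by (ii) it contains every matrix divisible by $t^m$. Hence $A,A'\in\mathfrak a$, and each of $R,S,H,F$ is a scalar matrix plus an element of $\mathfrak a$.

Let $y=\beta\bar A$ with $0\le\beta\le1$. To pass from $\tau$ to $\tau+\eta^2$ in (9), we change one factor at a time. Changing the first or last factor is a move by a shear $L(Y)$, where $Y\in\mathfrak a$ has coefficients $O(\eta^2)$.

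Changing $E_l^{(\tau)}$ multiplies the whole product on the left by

$$I+(\eta t^m)^2q\,\Lambda E_{ij}\Lambda^{-1}.$$

Here $\Lambda$ is the product of the preceding factors, and $q,\Lambda,\Lambda^{-1}$ have bounded degrees and coefficients. By Lemma 5, this multiplier is a product of a bounded number of shears $I+\eta t^mX$, with $X$ bounded in the same sense.

We conclude that $L(-y)\mathcal M_\tau$ is joined to $L(-y)\mathcal M_{\tau+\eta^2}$ by a sequence of moves. Each intermediate matrix differs from $L(-y)\mathcal M_\tau$ by a matrix whose four blocks lie in $\mathfrak a$, have coefficients $O(\eta)$, and have degree at most some $d_0$. The bounds are uniform in $\tau$, $\beta$, and $\eta$. We take $d_0$ also to bound the degrees of $\bar AHA$ and $\bar AR$.

**Step 5: following the path.** We apply Lemma 4 twice, with $h=2d_0+1$ and

$$A_*=\begin{pmatrix}0&I\\\beta\bar A&\alpha\bar A\end{pmatrix}.$$

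All the matrices of Step 4 have constant term $I-A_*(0)$. If $\beta>0$ and $\alpha\ge0$, each block of $\Sigma$ is positive at every walk position of degree at most $d_0$.

We begin with the end of the path, where the lower left block of $\mathcal M_\tau$ tends to zero. Take $\alpha=2^{-N}$, so that $A'^{(\tau)}\ge2\alpha\bar A$ for $\tau\ge1/2$. For these $\tau$ and $y=\beta\bar A$, (8) gives

$$L(-y)\mathcal M_\tau\le I-A_*+\begin{pmatrix}0&0\\yH^{(\tau)}X_\tau&yR^{(\tau)}\end{pmatrix}.\tag{10}$$

The two error blocks lie in $\mathfrak a$. Their coefficients are at most $\kappa\beta(1-\tau)$ and $\kappa\beta$, respectively, for a constant $\kappa$.

The corresponding blocks of $\Sigma$ are at least $\beta\Sigma_0$ and $\Sigma_0$, where $\Sigma_0=\sum_{j=1}^h(\alpha\bar A/4)^j$. Let $\mu>0$ be the least coefficient of $\Sigma_0$ at a walk position of degree at most $d_0$. Neither $\kappa$ nor $\mu$ depends on $\beta$. Choose a rational $\tau_1\in[1/2,1)$, and then $\beta>0$, such that

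$$\kappa(1-\tau_1)\le\mu/2,\qquad\kappa\beta\le\mu/2,\qquad\beta\le\min\{\alpha,\ \varepsilon(1-\tau_1)\}.$$

The error term in (10) is then at most $\Sigma/2$ for $\tau\in[\tau_1,1]$. Take $\eta>0$ small and rational, with $\tau_1$ and $1$ both multiples of $\eta^2$. The errors of Step 4 then fit within the other half of $\Sigma$. We obtain a sequence of moves

$$\mathcal M_{\tau_1}\to L(-y)\mathcal M_{\tau_1}\to\cdots\to L(-y)\mathcal M_1=\begin{pmatrix}I&-R\\-y&M'+yR\end{pmatrix}\to\begin{pmatrix}I&-I\\-y&M'+y\end{pmatrix}.$$

All its members are at most $I-A_*+\Sigma$, and its two ends are at most $I-A_*$. The last matrix is $M'[A'-y,0]$. Lemmas 4 and 3(b) give $\mathcal M_{\tau_1}\approx M'$.

For the rest of the path, take $\alpha=0$ and $y=0$, and keep the same $\beta$ in $A_*$. For $\tau\le\tau_1$ we have $S^{(\tau)}X_\tau\ge\varepsilon(1-\tau_1)A\ge\beta\bar A$, so $\mathcal M_\tau\le I-A_*$. For small $\eta$, Step 4 and Lemma 4 give $\mathcal M_0\approx\mathcal M_{\tau_1}$. Therefore $M\approx M'$. ∎

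## 6 Examples and Consequences

We first consider matrices with algebraic entries, for which $\Omega=0$.

**Corollary 1** *If $\mathbb F$ consists of algebraic numbers, two primitive matrices are connected by swaps if and only if their cores are similar. In particular, rational ergodic chains with similar cores are connected by swaps with rational stochastic factors.*

The transition matrices of Barreto (2014) are built from ratios of counts, so the corollary applies whenever they are ergodic, however sparse they may be. The trick can take such a chain to *every* rational ergodic chain with the same core, including the smallest. Boyle's conjecture is the special case of positive rational matrices. Over an arbitrary $\mathbb F$, the core also decides whenever $\mathrm{tr}\,P>0$, since $\mathcal Z(P)$ is then empty.

There is a consequence for symbolic dynamics as well. Let $P$ and $Q$ be primitive integer matrices with similar cores over $\mathbb Q$, such as the counterexamples of Kim and Roush (1999). If $q$ is a common denominator of the factors given by Corollary 1, then $q^2P$ and $q^2Q$ are connected by integer swaps. By Williams's (1973) theorem, the two shifts of finite type become conjugate after taking the product with the full shift on $q^2$ symbols.

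We now show that the differential invariant is already needed for three states. Let $\mathbb F=\mathbb R$ and, for $|x|<1/3$, consider the ergodic chain

$$P_x=\begin{pmatrix}0&\frac23-x&\frac13+x\\[2pt]\frac23-3x^2&0&\frac13+3x^2\\[2pt]\frac23+x&\frac13-x&0\end{pmatrix}.$$

**Corollary 2** *The chains $P_x$ are all similar, and $P_x\sim P_y$ if and only if $x-y$ is algebraic.*

*Proof.* In the basis $\mathbf 1,e_1,e_2$, the matrix $P_x$ is block upper triangular, with diagonal blocks $1$ and

$$B_x=\begin{pmatrix}-\frac23-x&\frac13\\[2pt]-x-3x^2&-\frac13+x\end{pmatrix}=L(3x)\,B_0\,L(-3x).$$

So $P_x$ has core $C=\mathrm{diag}(1,-\frac13,-\frac23)$, and $\mathcal Z(P_x)=\{1\}$. In this basis there is a block upper triangular frame with diagonal blocks $1$ and $L(3x)G_0$, where $G_0$ is rational. For this frame,

$$\delta_1=\mathrm{tr}(B_x\cdot3\,dx\,E_{21})=dx.$$

The matrices that commute with $C$ are diagonal, so the group (2) consists of the forms $\frac13d\log b$. With $z=x-y$, Theorem 1 says that $P_x\sim P_y$ exactly when $3\,dz=d\log b$ for some $b\ne0$.

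If $z$ is algebraic, take $b=1$. If $z$ is transcendental, the equation forces $b$ to be algebraic over $\mathbb Q(z)$, say of degree $r$. Its norm is then a nonzero rational function $f(z)$ with $f'/f=3r$. This is impossible, because $f'/f$ vanishes at infinity. ∎

A single similarity class can thus contain a continuum of classes under the trick. The obstruction also has an effect on rational chains. Fix bounds on the number of swaps and on the sizes of the factors. The set of $x$ for which $P_x$ can be reached from $P_0$ within these bounds is semialgebraic. By Corollary 2 it is countable, and hence finite. So every $P_x$ with rational $x$ can be reached from $P_0$, but any fixed bounds suffice for only finitely many of them.

## 7 Conclusion

We have classified ergodic Markov chains, and more generally primitive matrices over subfields of the reals, under repeated use of the stochastic-factorization trick. The complete invariant consists of the core and the class, modulo (2), of one differential for each missing cycle length. For models with algebraic entries only the core remains. The reach of the trick on such a model is therefore limited only by which chains with that core exist.

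The theorem concerns one transition matrix at a time. It does not address the error that arises when swapped models are combined by maximizing over actions, and it does not cover periodic or reducible chains. A natural next problem is quantitative. Section 6 shows that the cost of connecting two rational chains cannot be bounded in terms of their numbers of states, and it would be interesting to know how it grows with the bit length of their entries.
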